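\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\Press}{\mathrm{Press}}
\newcommand{\p}{\medskip\noindent}

\title{Markov chain games with correlated information may have no limit value, even under the Doeblin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite zero-sum games driven by an uncontrolled Markov chain $(k_t,l_t)$. Player 1 sees $k_t$, Player 2 sees $l_t$, actions are public and payoffs are not observed. Gensbittel and Renault proved that the limit value exists when the two components are independent, and asked about the correlated case. We show that the limit value may then fail to exist even if the chain is stationary and is reset with positive probability at every stage (the Doeblin condition). For every $\varepsilon\in(0,1/2)$ we construct such a game, with payoffs in $[-1,1]$, whose $T$-stage values satisfy $\liminf v_T\le\varepsilon$ and $\limsup v_T\ge 1-\varepsilon$. Its discounted values diverge as well, and it has neither a maxmin nor a minmax. The game is very large and its transition matrix has zero entries. The proof stores the age of the game in the higher-order beliefs of the players, and recovers it through an infinite hierarchy of protocols, each enforced by the one below.

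\p {\it Key words:} repeated games; incomplete information on both sides; Markov chain; correlated information; Doeblin condition; limit value.
\end{abstract}

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, a state is drawn once and the players receive private information about it. With information on both sides the infinitely repeated game may have no value, but Mertens and Zamir \cite{MZ} proved that the values $v_T$ of the $T$-stage games converge. Their theorem allows the two pieces of information to be correlated.

Renault \cite{R} let the state follow a Markov chain observed by one player, and proved that the uniform value exists (see also Neyman \cite{N}). Gensbittel and Renault \cite{GR} treated two independent chains, one for each player, and proved that $(v_T)$ converges. Ziliotto \cite{Z2} deduced the convergence of the discounted values. These results rest on a separation between two kinds of information. Information on the recurrence class lasts forever and is handled as in \cite{MZ}. Information on the state within a class can be forgotten at little cost. In particular, two independent irreducible aperiodic chains always give a uniform value \cite[Example C]{GR}.

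Section 7 of \cite{GR} proposes to replace the two chains by a single chain $(k_t,l_t)$ with correlated components. One would expect any difficulty to come from long-term information, and the theory to be simple when there is none. The usual way to exclude such information is the Doeblin condition: at each stage, with a fixed positive probability, the chain starts afresh. We prove that the limit value may fail to exist even then. The players do not influence the state, they observe each other's actions perfectly, and their actions produce no other signal. The chain is stationary, and each component is by itself an irreducible aperiodic Markov chain. Nevertheless $v_T$ oscillates between nearly $0$ and nearly $1$, along a pattern that we may prescribe.

The first finite games without a limit value are due to Ziliotto \cite{Z1}. They use controlled transitions and absorbing states. For games whose signals are all public, Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ} obtain a uniform value under a Doeblin condition on the common belief. The work closest to our mechanism is that of Gensbittel, P\k{e}ski and Renault \cite{GPR}. They build a chain of signals, observed alternately by the two players, in which the first player who misreports is detected. This makes beliefs of arbitrarily high order matter, in a sequence of one-shot games whose action sets grow with the order. We borrow this idea, and the whole difficulty is to make it work in one game with fixed finite action sets.

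The other ingredients come from cryptography and fault-tolerant computation. We use authentication codes \cite{WC}, one-time truth tables \cite{IKMOP}, one-time signatures \cite{L,CR}, and the deterrence of cheating by a constant risk of detection \cite{AL}. Countersigned computations whose disputes go to a lower layer appear in \cite{DFH}, and self-simulating hierarchies in \cite{G,DRS}. We prove all the properties of these devices that we need. The only outside result used is Kleene's recursion theorem.

Section 2 gives the model and the main theorem. Section 3 collects elementary tools and fixes the scales. Section 4 explains the construction on examples. The Markov chain is defined in Section 5, and the actions and payoffs in Section 6. Section 7 discusses open questions. The two strategies are analyzed in the Appendix, Section 8.

\section{Model}

A {\it Markov chain game with correlated information} is given by finite sets $I,J,K,L$, a payoff function $g:K\times L\times I\times J\to[-1,1]$, and a Markov chain $z_t=(k_t,l_t)$ on a subset $Z$ of $K\times L$, with transition matrix $M$. At stage $t$, Player 1 is told $k_t$ and Player 2 is told $l_t$. They choose $i_t\in I$ and $j_t\in J$ simultaneously, and these actions are announced. Player 2 pays $g_t=g(k_t,l_t,i_t,j_t)$ to Player 1. The players have perfect recall and observe nothing else.

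For behavior strategies $\sigma$ and $\tau$, let $\gamma_T(\sigma,\tau)$ be the expected average payoff over the first $T$ stages. The corresponding game has a value $v_T$.

\begin{defi}
The chain satisfies the {\it Doeblin condition} if there are $\eta>0$ and a probability $\nu$ on $Z$ such that $M(z,z')\ge\eta\,\nu(z')$ for all $z,z'\in Z$.
\end{defi}

Our main result is the following.

\begin{thm}\label{main}
Let $\varepsilon\in(0,1/2)$, and let $E$ be a set of positive integers such that $n\in E$ can be decided in time polynomial in $n$. There exist a Markov chain game with correlated information, strategies $\sigma^*$ and $\tau^*$, a constant $C$, and integers $T_n$ with $T_{n+1}/T_n\to\infty$, such that:
\begin{enumerate}
\item[(a)] The chain $(z_t)$ is stationary, irreducible and aperiodic, and satisfies the Doeblin condition. Each of $(k_t)$ and $(l_t)$ is an irreducible aperiodic Markov chain.
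\item[(b)] For all $n\ge2$ and all $T\in[CT_n,T_{n+1}]$,
\[
\min_\tau\gamma_T(\sigma^*,\tau)\ge1-\varepsilon\ \text{ if } n\in E,
\qquad
\max_\sigma\gamma_T(\sigma,\tau^*)\le\varepsilon\ \text{ if } n\notin E.
\]
\end{enumerate}
\end{thm}

Recall that $x$ is the {\it maxmin} if two conditions hold for every $\delta>0$. Some $\sigma$ gives $\min_\tau\gamma_T(\sigma,\tau)\ge x-\delta$ for all large $T$; and against each $\sigma$, some $\tau$ gives $\gamma_T(\sigma,\tau)\le x+\delta$ for all large $T$. The {\it minmax} is defined symmetrically.

\begin{cor}
When $E$ is the set of even integers, the game of Theorem \ref{main} satisfies $\liminf v_T\le\varepsilon$ and $\limsup v_T\ge1-\varepsilon$. The same holds for its discounted values as the discount rate goes to $0$. It has no maxmin and no minmax.
\end{cor}

\begin{proof}
The first assertion is immediate. The payoff discounted at rate $\rho$ equals $\sum_T T\rho^2(1-\rho)^{T-1}\gamma_T$. For $\rho=(T_nT_{n+1})^{-1/2}$, the total weight of $[CT_n,T_{n+1}]$ tends to $1$, which gives the second assertion. A maxmin would be at most $\varepsilon$ by its first condition, and at least $1-\varepsilon$ by its second condition applied to $\sigma^*$. The argument for the minmax is symmetric.
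\end{proof}

\section{Preliminaries}\label{prelim}

Fix $\varepsilon$ and $E$. Let $q\ge8/\varepsilon$ be a power of two and $\F$ the field with $q$ elements. Finite objects are coded as bit strings, and strings are added bitwise. For fields of characteristic two we use codes for which this is the field addition.

\p {\bf Links.} A {\it node} is an element $x=(x_1,x_2,x_3,x_4)$ of $\F^4$, and $x_1$ is its {\it pad}. The node {\it fits} a pair $(\kappa,h)\in\F^2$ if
\[ h=\kappa x_1+\kappa^2x_2+\kappa^3x_3+\kappa^4x_4 .\]
To draw a {\it link to $x$} is to draw a uniform {\it key} $\kappa$ and to choose $h$ so that $x$ fits. If the pad is uniform and independent of the other coordinates, then $h$ is uniform on $\kappa\F$ whatever these coordinates are. Since a nonzero polynomial of degree at most $4$ has at most $4$ roots,
\begin{equation}\label{link}
\text{a given node $x'\neq x$ fits a link to $x$ for at most $4$ values of the key.}
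\end{equation}
No node fits the pair $(0,1)$.

\p {\bf Sharings.} Let $\G$ be a finite field of characteristic two. A {\it sharing} of $s\in\G$ gives a share $(a,\theta)$ to Player 1 and a share $(b,\alpha,\beta)$ to Player 2. They are drawn uniformly subject to $a+b=s$ and $\theta=\alpha a+\beta$. Each of $(a,\theta,\alpha)$ and $(b,\alpha,\beta)$ is uniform, whatever $s$ is. For fixed $(a,\theta)$,
\begin{equation}\label{share}
\text{a given $(a',\theta')\ne(a,\theta)$ satisfies $\theta'=\alpha a'+\beta$ for at most one value of $\alpha$,}
\end{equation}
because this equation reads $\theta'+\theta=\alpha(a'+a)$.

\p {\bf Splits.} A {\it split} of a string is a uniform triple of strings, its {\it parts}, whose sum is that string. A player {\it peeks} at a triple held by the other if he privately receives a uniform index in $\{1,2,3\}$ and the corresponding part.

\p {\bf Scales.} Given a large integer $\lambda_1$, put
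\[
\lambda_{n+1}=\lceil1.01\lambda_n\rceil,\qquad D_n=2^{100\lambda_n},\qquad R_n=D_n^{1/2},\qquad w_n=\lambda_n^2 .
\]
Let $B_n$ be the least power of two with $B_n\ge\lambda_n^{80}$. The integer $\lambda_1$ is chosen last. Inequalities between scales are asserted for $\lambda_1$ large enough, uniformly in $n$, and implicit constants depend neither on $n$ nor on $\lambda_1$. For instance,
\[ D_n^{1.01}\le D_{n+1}\le D_{n+2}\le D_n^{1.03},\qquad 2^n\le\lambda_n^{70}. \]
A probability is {\it negligible at level $n$} if it is at most $D_n^{O(1)}e^{-w_n/3}$. It is then at most $D_n^{-2}$. An {\it $n$-period} is an interval $(mD_n,(m+1)D_n]$ with $m$ an integer. These periods are nested.

\p {\bf Levels, names and blocks.} Let $(c_t)_{t\in\mathbb Z}$ be independent fair bits; the integers $t$ are called {\it dates}. Date $t$ has {\it level} $n$ if $c_{t-n}=0$ and $c_{t-n+1}=\dots=c_t=1$. Its {\it name} is then the string of the $40\lambda_n$ bits preceding $c_{t-n}$.

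Put $\Lambda_n=2\log_2B_n$. An {\it $n$-block} is an interval $(u,u+B_n]$ such that $u$ has level $\Lambda_n$, no date of the interval has level $\Lambda_n$, and at least $\lambda_n^7$ of its dates have level $n$. This is a property of $c_{u-\Lambda_n},\dots,c_{u+B_n}$, the {\it word} of the block. Distinct $n$-blocks are disjoint.

\begin{lem}\label{supply}
Each of the following holds with probability at least $1-e^{-w_n}$.
\begin{enumerate}
\item[(a)] A given interval of $B_n^4$ dates contains an $n$-block, together with its word.
\item[(b)] A given interval of $R_n$ dates contains, for every name, a date of level $n$ with this name, together with the bits that define its level and name.
\end{enumerate}
\end{lem}

\begin{proof}
A date $u$ has level $\Lambda_n$ with probability $1/(2B_n^2)$. Given this, another such date occurs in $(u,u+B_n]$ with probability at most $1/B_n$. The number of dates of level $n$ in this interval dominates a binomial variable with parameters $\lfloor B_n/(n+1)\rfloor$ and $2^{-n-1}$, whose mean exceeds $\lambda_n^8$. So $u$ starts a block with probability at least $1/(4B_n^2)$. The interval in (a) allows $B_n^3/2$ independent trials, which all fail with probability at most $e^{-B_n/8}$.

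In (b), each name has $\lfloor R_n/(n+1+40\lambda_n)\rfloor$ independent trials, of success probability $2^{-n-1}D_n^{-0.4}$. Some name is missing with probability at most $D_n^{0.4}\exp(-D_n^{0.05})$.
\end{proof}

\section{Examples and overview of the proof}

This section is informal and is not used in the proofs.

\p {\bf Example A: Independent chains.} With independent irreducible aperiodic chains, a player can stop using his information for a while and then act as if the game had just begun. Nothing that his opponent remembers matters any longer. With correlated chains, a pause still makes the remote past irrelevant to the current state. But the past remains relevant to what the opponent saw a little later, which is relevant to what the player saw later still, and so on up to the present.

\p {\bf Example B: A list that designates the liar.} Take a list of nodes, held alternately by the two players, in which each node contains a link to the next. A referee knows a link to the first node. He asks for the nodes in order, and blames the first player whose report does not fit. By \eqref{link}, the first liar escapes with probability at most $4/q$. Thus the referee can read the list to any depth, or else find the liar.

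Now let the list grow at its head as time passes. A key equal to $0$ makes the newer nodes independent of the older ones, so the process is reset with positive probability. This does not help the player who is being checked, since he does not see the key. The age of the game is the depth at which the players' knowledge ends.

\p {\bf Example C: One protocol is not enough.} In a game there is no referee, and the payoff function has no memory. The players can simulate a finite referee by exchanging masked messages. They must not learn his verdict, for otherwise a liar would try again until he was lucky. But the player who expects to lose may refuse to take part. He may also send arbitrary messages, which pass any bounded check with positive probability. Thus a bounded protocol can be disrupted at bounded cost.

\subsection*{Overview of the proof}

At the first date, Player 1 receives a copy of a signal of Player 2 from the day before, which Player 2 has never seen. Player 1 wants to be paid for this fact. The rules let him invoke it only when its age lies in a range indexed by an element of $E$.

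The payoff function sees a bounded window of recent data. It acts as a court, and pays Player 1 when he wins a {\it case} about these data. A {\it session} of level $n$ simulates the referee of Example B. It converts a case about data of age up to about $D_{n+2}$ into a case about the hidden verdict, which involves data of age about $D_n$. Sessions of decreasing levels bring the initial fact within reach of the payoff function.

The steps of a session are not stages of the game. Each step is a statement signed by both players, with signatures that grow with the level. Player 1 obtains Player 2's signature by demanding it in a session of the level below. If Player 2 refuses, the refusal is itself a winning case.

Two estimates make the total cost of the hierarchy small. When Player 2 signs, one step costs only $\lambda_n^{O(1)}$ steps of the level below. And a complete session of level $n$ takes $D_n^{0.9}$ steps, far fewer than the distance it covers, because it uses shortcuts in the list. Its verdict can then be used for about $D_n$ stages.

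\section{The Markov chain}

\subsection{The automaton and its tables}

The referee is a finite automaton. Its states are $\acc$, $\rej$, and the pairs made of a {\it current link} in $\F^2$ and a {\it register} in $\{0,1\}^4$. They are coded in a field $\G$ as in Section \ref{prelim}, unused codes meaning $\rej$. Note that $|\G|\ge q$.

One move of the automaton uses a node from each player, a triple $U''$ of elements of $\F^2$ from Player 2, a pair called the {\it exit link}, and one of the following instructions.
\begin{itemize}
\item $\mathsf{first}$: whatever the state, go to the state (exit link, $0$).
\item $\mathsf{start}$: replace the current link by the exit link.
\item $\mathsf{pass}$: do nothing.
\item $\mathsf{take}$: replace the current link by the sum of the parts of $U''$.
\item $\mathsf{load}$: copy a specified bit of $U''$ into the register.
\item $\mathsf{read}$, with a specified player and a specified map $f$ from $\{0,1\}^4\times\F$ to $\{0,1\}^4\cup\{\acc,\rej\}$. Let $x$ be the node of that player. If $x$ does not fit the current link, go to $\rej$ if he is Player 1 and to $\acc$ if he is Player 2. Otherwise the current link becomes $(x_2,x_3)$ and the register becomes $f(\text{register},x_4)$. If this value is $\acc$ or $\rej$, it is the new state.
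\end{itemize}
All instructions except $\mathsf{first}$ leave $\acc$ and $\rej$ unchanged.

An {\it input} of Player 1 is $U^1=(a,\theta,x)$, where $(a,\theta)\in\G^2$ and $x$ is a node. An input of Player 2 is $U^2=(U',U'',x')$, where $U'$ is a triple of elements of $\G^3$, with sum $(b,\alpha,\beta)$, and $x'$ is a node. The {\it result} of two inputs and an instruction is $\rej$ if $\theta\ne\alpha a+\beta$ and the instruction is not $\mathsf{first}$. Otherwise it is the state that the automaton reaches from $a+b$.

Given an exit link, a {\it table} is drawn as follows. Player 1 gets a uniform {\it mask} $\mu^1$ of the length of $U^1$. Player 2 gets a uniform mask $\mu^2=(\mu',\mu'',\mu''')$ of the length of $U^2$. For each pair of strings $(A^1,A^2)$ of these lengths and each instruction, the table has an {\it entry}. It is an independent sharing of the result of $A^1+\mu^1$, $A^2+\mu^2$ and that instruction. Player 1 gets his share, and Player 2 gets a split of his share. Player 1 peeks, independently, at $\mu'$, at $\mu''$ and at each of these splits.

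\subsection{The data of one date}

An integer $W$ and a finite set $\mathcal X$ will be specified in Section \ref{payoff}. The data of date $t$ are drawn in the following order. All choices are uniform and independent unless stated otherwise.
\begin{enumerate}
\item Both players see a bit $c_t$, and whether there is a {\it cut}. A cut has probability $1/(qW)$.
\item Player 2 sees $y_t\in\F\setminus\{0\}$. Player 1 sees $\hat y_t$, which is $0$ if there is a cut and $y_{t-1}$ otherwise.
\item Each player has two {\it stamps}, numbered $0$ and $1$. A stamp is a triple of bits at which the opponent peeks.
\item Player 2 sees the exit link of date $t$, which is a link to the first node of date $t-1$. He also sees the {\it shortcut} of date $t$, which is a split of a link to the twin of that node (see item 6). Player 1 peeks at the shortcut.
\item A table is drawn, with this exit link.
\item A fixed even number of nodes is drawn, from the last to the first. They belong alternately to the two players, the first one to Player 1, and each is seen by its owner only. Each node has a uniform pad. Its coordinates $(x_2,x_3)$ are a link to the next node; for the last node they are the exit link. Player 1 also sees the {\it twin} of the first node, which is a copy of it with an independent pad.

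The fourth coordinates carry, in a fixed arrangement, the bits of $c_t$, $\hat y_t$, the stamps, the shortcut, the masks, the shares of Player 1 and the split shares of Player 2. Each of these {\it listed bits} is placed in a node of a player who always sees it. Unused places hold $0$.
\item Player 1 sees a map $\phi_t:\mathcal X\to\F$, whose values are called {\it passwords}.
\end{enumerate}
The nodes of all dates form one list, which runs backwards in time. The {\it address} of a listed bit is its date and its place. The number of nodes per date depends only on $q$.

These data form a Markov chain. If date $t$ has a cut and the two keys in item 4 are $0$, its data do not depend on the past. This happens with probability $\eta=1/(q^3W)$. We take the stationary version of the chain, indexed by $\mathbb Z$.

The state $z_t$ consists of the data of the dates from $\max(t-W+1,t')$ to $t$, where $t'\le t$ is the date of the last cut. It is {\it full} if it contains $W$ dates. Let $k_t$ and $l_t$ be what the two players see of $z_t$. Together they determine $z_t$. Let $Z$, $K$ and $L$ be the supports of these variables. Then $(z_t)$ is a stationary Markov chain that satisfies the Doeblin condition with constant $\eta$. It is therefore irreducible and aperiodic on $Z$.

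We number the stages from $W$ on, so that stage $t$ has state $z_t$. Let $\Omega_0$ be the public event that there is no cut at dates $1,\dots,W$. It has probability at least $1-1/q$. On $\Omega_0$, at stage $t$ each player knows his data of dates $1,\dots,t$, and nobody has seen the data of date $0$.

\section{The game}

\subsection{Signatures}

A message of $\lambda_n^3$ bits is signed on an $n$-block as follows. The first $\lambda_n^7$ dates of level $n$ in the block are arranged in $w_n$ rows. Each row has $w_n$ dates for each bit of the message. At each of these dates the signer reveals his stamp whose number is that bit.

A purported signature is {\it exact} if all its rows are right, and {\it valid} if at least one row is entirely right. The opponent {\it checks} it by comparing it with his peeks. An exact signature always passes the check.

\subsection{Cells and cases}

The {\it clerk} is a deterministic Turing machine, whose program is given in Section \ref{program}. At level $n$ it has a work tape of $\lambda_n^2$ squares, which initially contains $n$ and $\lambda_n$. A run of the clerk is called a {\it session}. A session has an {\it origin} $o\in\mathbb Z$, and all dates on the tape are written relative to $o$.

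Step $m$ of a session produces a bit $\xi_m$. The configuration at that step displays an index $m'\le m$ and one of five types:
\begin{itemize}
\item the clerk writes $\xi_m$, whose value is displayed;
\item Player 1 chooses $\xi_m$;
\item Player 2 chooses $\xi_m$;
\item Player 2 {\it swears} $\xi_m$: two addresses are displayed, and $\xi_m$ is {\it true} if it is the sum of the two listed bits;
\item the step is {\it final}: an entry of a table is designated, $\xi_m=0$, and the session ends.
\end{itemize}
The next configuration results from one move of the machine, which may depend on $\xi_m$ and $\xi_{m'}$. In addition, each step is assigned an $n$-block. The first date of level $n$ in this block is written in a reserved field of the tape, and its table is the {\it table of the step}.

A {\it cell} of level $n$ describes one step. It consists of an origin $o$, an index $m\le D_n$, the start $u$ of a block, a configuration and a bit. The block, and the dates of the displayed addresses or entry, must lie in $[o,o+D_n]$. To sign the cell is to sign, on its block, a code of $m$, $u-o$, the configuration and the bit. Its {\it header} is the same cell, with the bit replaced by $0$ if Player 2 chooses or swears it. Two distinct headers of level $n$ {\it conflict} if they have the same $u$ or the same $(o,m)$.

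A {\it document} of a player consists of a cell, a word that defines an $n$-block, and a purported signature of the cell by that player. It is exact, or valid, if the word is the true word at $u$ and the signature is exact, or valid.

\begin{defi}\label{cases}
There are three kinds of {\it cases}. Player 2 answers a case with a {\it reply}, a string whose length is fixed for each level.
\begin{enumerate}
\item A {\it demand} of level $n$ contains a document of Player 1 for a header, with origin $o$ and index $m$. If $m=1$, the configuration must be the initial one. If $m>1$, the demand also contains documents of Player 2 for two cells of origin $o$: one of index $m-1$, and one of the index that the former displays. The header must follow from these cells and from the word of its block by the rules above.

A reply is {\it good} in two situations. Either it gives a cell with this header and an exact signature of it by Player 2, the bit being true if it is sworn. Or it gives a valid document of Player 1 for a conflicting header. Player 1 {\it wins} if his document is exact, those of Player 2 are valid, and the reply is not good.

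\item A {\it claim} of level $n$ is a document of Player 2 for a sworn cell (an {\it accusation}) or for a final cell (a {\it verdict}). Player 1 wins if the document is valid and, respectively, the sworn bit is false or the designated entry is a sharing of $\acc$. The reply is ignored.

\item A {\it root case} is a date $s$. The reply gives an element $y$ of $\F$, and Player 1 wins if $\hat y_s\notin\{0,y\}$.
\end{enumerate}
A demand or claim of level $n$ and origin $o$ is {\it admissible at date $o'$} if $2D_n\le o'-o\le2D_{n+1}$.
\end{defi}

Given an admissible demand or claim and a reply, the statement that Player 1 wins is an and/or formula of depth at most $4$. Its literals are listed bits, or their negations, with dates in $[o'-3D_{n+1},o')$. The case, the reply and the formula have size $\lambda_n^{O(1)}$ when dates are written relative to $o'$. The syntactic conditions can be verified, and the formula computed, in time $\lambda_n^{O(1)}$. A root case gives a formula of constant size. By convention, Player 1 does not win if the formula involves a date $\le0$.

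\subsection{The program of the clerk}\label{program}

A {\it gate} makes the automaton move once. The clerk selects the table of the current step, and halts unless its date is later than that of the previous gate. It collects an {\it announcement} $A^1$ from Player 1 and an announcement $A^2=(A',A'',A''')$ from Player 2. An instruction is then determined, and with it an entry of the table. The inputs at this gate are $A^1+\mu^1$ and $A^2+\mu^2$.

Except at the first gate, the bits of $A'$ are sworn. The two addresses are those of the corresponding bits of $\mu'$ and of Player 2's split share in the entry of the previous gate.

A session of level $n$ and origin $o$ has three phases.

\p {\it Phase 1.} The clerk collects a case from Player 1. It must be a demand or claim of level $n+1$ that is admissible at $o$, or else a root case $s$ with
\begin{equation}\label{root}
n\in E\quad\text{and}\quad D_{n+1}\le o-s\le D_{n+2}.
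\end{equation}
Otherwise the clerk halts. It then collects a reply from Player 2.

\p {\it Phase 2.} The clerk computes the formula and has the automaton evaluate it from left to right. For each depth, one bit of the register holds the value so far of the open subformula. The last literal leads to $\acc$ if the formula is true and to $\rej$ otherwise. Each literal, of date $s$ say, is fetched by a {\it descent}.
\begin{enumerate}
\item[(a)] The clerk idles while counting up to $D_n^{0.85}$. It then collects one half of a name from each player.
\item[(b)] It runs a gate with instruction $\mathsf{start}$, or $\mathsf{first}$ in the first descent. It sets $u$ and $p$ equal to the date of this table.
\item[(c)] While $u>s+3R_n$, Player 2 {\it offers} a date in $[u-2R_n,u-R_n)$, which becomes the new $u$. This date is supposed to have level $n$ and the chosen name. A gate follows, in which he is supposed to input its shortcut. After the announcements, Player 1 {\it passes} (instruction $\mathsf{pass}$), {\it takes} the offer (instruction $\mathsf{take}$, and $p$ becomes $u$), or {\it objects}.
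\item[(d)] The clerk runs one $\mathsf{read}$ gate for each node of the list, from the first node of date $p-1$ to the node that carries the literal. The register changes only at this last node.
\end{enumerate}
To object, Player 1 designates a listed bit. It is either a bit of the shortcut of date $u$, and the instruction is $\mathsf{load}$ for that bit; or one of the public bits that should give $u$ its level and name, and the instruction is $\mathsf{pass}$. The clerk then abandons the formula and performs (d) towards the designated bit. The last gate leads to $\acc$ if this bit differs from the loaded or required value, and to $\rej$ otherwise.

\p {\it Phase 3.} The clerk makes a final step, which designates the entry of the last gate.

\medskip
Such a machine exists. To examine a demand it has to verify one move of the clerk at level $n+1$, or an initial configuration. This requires only its own transition table, which it may use by Kleene's recursion theorem. Its tape holds any fixed number of dates and counters. It can also write bits and consult them later, so it performs any computation of length $\lambda_n^{O(1)}$ in $\lambda_n^{O(1)}$ steps, by writing down the successive configurations. The program does not depend on $\lambda_1$.

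Fix $P_n=\lambda_n^{c}$, with $c$ so large that $P_n\ge B_n^4$ and Phase 1 takes at most $P_n$ steps. The dates offered in a session lie in $[o-3D_{n+2},o+D_n]$, so a descent has at most $4D_n^{0.53}$ offers. If Player 1 never passes $w_n^2$ times in a row, part (d) covers at most $(2w_n^2+3)R_n$ dates. There are $\lambda_n^{O(1)}$ descents, so
\begin{equation}\label{length}
\text{a session without $w_n^2$ consecutive passes has fewer than $D_n^{0.9}$ steps.}
\end{equation}

\begin{rem}\label{walk}
The {\it proper} inputs at a gate are the shares of the previous entry (split, for Player 2), the shortcut on offer, and the node to be read. In (d), the first node is replaced by its twin if an offer was taken. Suppose that all shares and all taken shortcuts are proper. Then the successive entries are sharings of the successive states of the automaton. As long as the nodes that are input are proper, each of them fits, and the current link is the true link to the next one. If they are all proper, the last entry shares $\acc$ exactly when the formula is true or, after an objection, when the designated bit differs from the loaded or required value.
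\end{rem}

\subsection{Actions and payoffs}\label{payoff}

Let $W=3D_2+2$. Let $\mathcal X$ be the finite set of demands and claims of level $1$ that are admissible at a given date, written relative to that date. We add to it a {\it void} case, which Player 1 never wins.

At stage $t$, Player 1 plays a case $X_t\in\mathcal X$, read relative to $t$, and an element $\psi_t\in\F$. Player 2 plays a case $X'_t\in\mathcal X$, read relative to $t-1$, an element $\psi'_t\in\F$ and a reply. The payoff is $g_t=g_t^+-g_t^-$, where:
\begin{itemize}
\item $g_t^-=1$ if $\psi_t\ne\phi_t(X_t)$, and $g_t^-=0$ otherwise;
\item $g_t^+=1$ if $z_t$ is not full, or $\psi'_t\ne\phi_{t-1}(X'_t)$, or Player 1 wins $X'_t$ against the reply; and $g_t^+=0$ otherwise.
\end{itemize}
A full state contains all the data involved, so $g_t$ is a function of $z_t$ and of the two current actions. We put $g=0$ outside $Z$. The passwords oblige Player 2 to answer the case that was really played at the previous stage. We say that Player 1 {\it wins stage $t$} if he wins $X_t$ against the reply of stage $t+1$.

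Theorem \ref{main} follows from the next two propositions. All three are proved in the Appendix.

\begin{pro}\label{upper}
Player 2 has a strategy $\tau^*$, with $(X'_{t+1},\psi'_{t+1})=(X_t,\psi_t)$ for all $t$, that has the following property. Let $N\ge2$, $N\notin E$ and $t\in(2D_{N+1},D_{N+2}]$. Given $\Omega_0$, Player 1 wins stage $t$ with probability at most $5/q$, whatever his strategy.
\end{pro}

\begin{pro}\label{lower}
Player 1 has a strategy $\sigma^*$, with $g_t^-=0$ for all $t$, that has the following property. Let $N\ge2$, $N\in E$, and take an $(N+1)$-period contained in $(2D_{N+1},D_{N+2}]$. Given $\Omega_0$, the expected average of $g_{t+1}$ over the stages $t$ of this period is at least $1-6/q$, whatever the strategy of Player 2.
\end{pro}

\section{Open Questions}

Our transition matrix has zero entries, and the proof uses them: true nodes always fit, and tables are always right. If every transition on $K\times L$ had positive probability, errors would occur at a constant rate during the long sessions. We do not know whether a counterexample exists in that case. It would seem to require a fault-tolerant version of the automaton.

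The reset probability $\eta$ is very small, because the state must contain a long window. Can the limit value fail to exist when $\eta$ is close to $1$?

In our game Player 2 sees the resets and Player 1 does not. This is essential, since at a known reset Player 1 could invent the older part of the list. It would be interesting to characterize the correlated chains for which the limit value exists for every payoff function. Theorem \ref{main} shows that the answer cannot be read off the recurrence classes, or off the laws of the two components.

Finally, we made no attempt to keep the game small. The question of \cite{GR} remains natural when each player has only two private states.

\section{Appendix}

In Sections 8.1--8.3 we condition on $\Omega_0$ and fix a finite horizon. One player, called the {\it honest} player, uses $\sigma^*$ or $\tau^*$. His opponent may be assumed to use a pure strategy.

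\subsection{What the opponent learns}

A {\it check} is any comparison of the opponent's messages with the honest player's peeks. Both strategies will be {\it discreet}, in the following sense.
\begin{itemize}
\item Each announcement is the sum of the mask and of an input. The input is made of constants and of data whose dates are earlier than that of the table. The components $U'$ and $U''$ are constants or splits. Each table and each split serves in at most one announcement.
\item The player reveals some stamps, passwords and variables $y_t$ with $t\ge1$. Apart from these and the announcements, everything he does is determined by past messages, public bits, independent coins and the results of his checks.
\end{itemize}

The {\it keys of Player 1} are the keys of the links in his nodes, and $\hat y_1$. The {\it keys of Player 2} are the keys of the links in his nodes and shortcuts, the coordinates $\alpha$ of his shares, and the pad of the first node of date $0$. The {\it secrets} of a player are his keys, stamps, peek indices and passwords.

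Let $\mathcal O$ be generated by all the observations of the opponent at dates $\ge1$, including future ones, and by the $y_t$ with $t\ge1$. At any moment, the {\it record} consists of the actions played, the coins and check results of the honest player, and all the messages that he has decided to send, even if they are not yet fully transmitted.

\begin{lem}\label{secrecy}
Suppose that the honest player is discreet. Given $\mathcal O$ and the record, the law of his secrets is their law given $\mathcal O$, conditioned on the stamps and passwords in the record and on the results of the checks. In particular his keys are uniform and independent, even given $\mathcal O$, the record and his other secrets.
\end{lem}

\begin{proof}
We draw the data in another order, using three exchanges that preserve their law.
\begin{itemize}
\item For a link to a node or twin of the honest player, draw $h$ uniformly in $\kappa\F$ first. Compute the pad from it afterwards, or draw the pad freely if $\kappa=0$.
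\item In a sharing, draw the opponent's share and $\alpha$ first.
\item In a triple of the honest player, draw the peeked part first.
\end{itemize}
The variables that generate $\mathcal O$ and the secrets can then be drawn at the outset, and the keys are uniform and independent of the rest. The remaining data of the honest player are produced date by date. At each date the unpeeked portion of his mask is uniform, given everything drawn before. So is either one of the two unpeeked parts of each of his splits.

Fix $\mathcal O$, the secrets and a possible record, and consider the probability of this record. It contains a factor for the coins, and the indicators that the opponent's actions, the revealed values and the check results are as recorded. It remains to require that each announcement equals input plus mask. The record specifies which data form each input.

For the unpeeked portion of the mask, this requirement prescribes a value that is determined by earlier dates. It has a constant conditional probability. If the honest player is Player 2, there is also a requirement on the part of $U'$, and of $U''$, whose index is peeked in the mask. If this part is a constant or is itself peeked, the requirement is decided by $\mathcal O$. Otherwise it prescribes an $\mathcal O$-measurable value to an unpeeked part of a split. That split is used nowhere else, so this also has a constant conditional probability.

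Multiplying these probabilities in the order of the dates gives a factor that does not depend on the secrets. Bayes' formula concludes the proof.
\end{proof}

Without the conditioning on $\Omega_0$, the same reordering shows that the observations of either player at successive dates are independent and identically distributed.

\begin{lem}\label{sign}
Suppose that the honest player is discreet and signs at most one message on each block.
\begin{enumerate}
\item[(a)] Suppose that the opponent submits a document of the honest player, for a cell of level $n$ that the latter has not signed so far. Given $\mathcal O$ and the record, it is valid with probability at most $w_n4^{-w_n}$.
\item[(b)] Suppose that the honest player checks at most $d$ signatures on a given $n$-block, and none after the first that passes. The probability that an invalid one passes is at most $d(2/3)^{w_n}$.
\end{enumerate}
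\end{lem}

\begin{proof}
In (a) we may assume that the word is true. Each row then involves $w_n$ stamps that are not in the record. By Lemma \ref{secrecy}, each of them has two unpeeked bits that are still uniform and independent.

For (b), compare with the play in which all signatures on this block are rejected without being checked. The two plays agree until the first signature passes. In the second play, Lemma \ref{secrecy} makes the peek indices of the block independent of $\mathcal O$ and of the submitted signatures. An invalid signature has a wrong stamp in each row, so it would pass with probability at most $(2/3)^{w_n}$. Sum over the first $d$ submissions.
\end{proof}

\p {\bf Fresh names.} In a descent of level $n$ and origin $o$, the honest player chooses a half-name that he has not used at level $n$ in any session with origin within $4D_{n+2}$ of $o$. Under both strategies, the cells of level $n$ that he signs lie on distinct blocks, and each descent has at least $D_n^{0.85}$ of them to itself. So he has used at most $9D_{n+2}/D_n^{0.85}<D_n^{0.2}$ such half-names, and a new one is available.

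Two descents of level $n$ that offer the same date have origins within $4D_{n+2}$ of each other. Hence each date is offered at most once with the right level and name.

\subsection{Proof of Proposition \ref{upper}}

\noindent (1) {\it The strategy.} At each stage Player 2 copies the last action of Player 1 and replies to its case. He treats a demand of any level by the first rule that applies.
\begin{enumerate}
\item[(i)] If one of its words is false or involves a date $\le0$, or if it cites a cell of his that he has not signed, he gives an arbitrary fixed reply.
\item[(ii)] If he has signed a cell with this header, he repeats that reply.
\item[(iii)] If he has signed a cell with a conflicting header, he replies with the document that Player 1 gave for it.
\item[(iv)] He checks the signature of Player 1. If it fails, he gives an arbitrary fixed reply. Otherwise he determines the bit, if it is his, and signs the cell exactly.
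\end{enumerate}
By induction on the index, the cells that he signs with a given level and origin form the beginning of one session. Distinct cells of a level lie on distinct blocks. By admissibility and induction on the level, all these blocks are in the past.

His bits are determined as follows. He fixes each message when its first bit is needed.

In Phase 1 he replies to a demand by the rules above, applied one level higher. This recursion is finite, since it continues only through sessions whose case he has already signed in full. At each stage he thus treats at most one demand of each level. To a root case $s$ he replies $y_{s-1}$ if $s\ge2$, and $0$ otherwise. To a claim he gives a fixed reply.

In Phase 2 he uses fresh half-names and proper inputs. He puts $0$ in place of unused components and of nodes of dates $\le0$. He offers a date with the right level and name if he sees one in the allowed interval. Otherwise he makes a {\it dummy offer}: the date $u-2R_n$, with a constant triple of sum $(0,1)$.

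This strategy is discreet, and all the bits that he swears are true.

\p (2) {\it Exceptional events.} Fix the stage $t$. For each level $n$ we exclude three events.
\begin{itemize}
\item Some interval of $R_n$ positive dates in $[t-6D_{n+2},t]$ fails the property of Lemma \ref{supply}(b).
\item A case of level $n$, whose transmission is completed during $[t-3D_n,t]$, contains a valid document of Player 2 for a cell that he had not signed at that moment.
\item By stage $t$, an invalid signature of Player 1 has passed the check on an $n$-block starting in $[t-3D_{n+1},t]$.
\end{itemize}
At most one case of each level is completed per stage. So these events are negligible at level $n$, by Lemmas \ref{supply} and \ref{sign}. Their total probability over all levels is at most $1/q$.

\p (3) {\it Following the verdicts.} Call a verdict {\it genuine} if Player 2 had signed its cell before the verdict was completely transmitted. If $X_t$ is a genuine verdict, let $S_1$ be the session of its cell. If the case of $S_1$ is a genuine verdict, let $S_2$ be the session of its cell, and so on. We obtain sessions $S_1,\dots,S_d$ of levels $1,\dots,d$, with $d\ge0$. Let $X$ be the case of $S_d$, or $X_t$ if $d=0$. By admissibility, the origin of $S_n$ lies in $[t-3D_{n+1},t]$. If $X$ is a demand or claim, its origin lies in $[t-3D_{d+2},t]$.

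Outside the exceptional events, Player 1 does not win $X$.

If $X$ is a claim, either its cell was unsigned and the document is invalid, or it accuses a true bit.

Suppose that $X$ is a demand. Under rule (i), a date is $\le0$, a word is false, or a document of Player 2 is invalid. Under rules (ii) and (iii) the reply is good. Under rule (iv), either the signature of Player 1 is not exact or the reply is good.

Suppose that $X$ is a root case $s$. Player 1 can win it only if $s=1$. By \eqref{root} we would then have $d\in E$ and $D_{d+1}<t\le2D_{d+2}$. Since $t\in(2D_{N+1},D_{N+2}]$, this forces $d=N$, whereas $N\notin E$.

\p (4) {\it Cheating.} Say that Player 1 {\it cheats} in a session if he inputs an improper share after the first gate, or an improper node at one of his $\mathsf{read}$ gates. Any input for a node of date $\le0$ counts as improper. Whether and where he cheats is determined by $\mathcal O$ and the record.

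Outside the first exceptional event, a dummy offer in $S_n$ has a date $\le0$. So do all later offers of that descent, and the descent then reads a node of Player 1 of date $\le0$. Therefore, if he does not cheat in $S_n$, there is no dummy offer and any objection is unfounded. By Remark \ref{walk}, the last entry then shares $\acc$ only if he wins the case of $S_n$.

Together with (3), this shows the following. If Player 1 wins stage $t$ outside the exceptional events, he cheats in some $S_n$, and for the least such $n$ the last entry of $S_n$ shares $\acc$. We bound the probability of this, given $\mathcal O$ and the record, using Lemma \ref{secrecy}.

Suppose first that he inputs an improper share in $S_n$, and consider the last one. By \eqref{share}, the result of that gate is $\rej$ with probability at least $1-1/q$. All later shares are proper, so the state remains $\rej$.

Otherwise consider his first improper node in $S_n$. Just before it, the state is not $\acc$. The current link is $(0,1)$, or it is the true link to the node in question and has a key of Player 2. In the first situation nothing fits. In the second, if the node has a positive date, the input fits with probability at most $4/q$ by \eqref{link}. If it is the first node of date $0$, the input fits only if the key is $0$ or the unknown pad has one particular value, so with probability at most $2/q$. When the input does not fit, the state becomes $\rej$ and remains so.

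The probability of winning stage $t$ is therefore at most $4/q+1/q$. \hfill$\Box$

\subsection{Proof of Proposition \ref{lower}}

\noindent (1) {\it The strategy.} Player 1 always gives the right password. He {\it accepts} a reply to a demand if it gives a cell with the demanded header and a signature that passes his check.

In a session he uses fresh half-names and proper inputs, with $0$ in unused components. He checks a sworn bit whenever both listed bits lie in parts at which he has peeked. If an offered date has the wrong level or name, he objects with a wrong public bit. Otherwise, if his peeks at the shortcut and at $\mu''$ have the same index, he checks this part of $A''$, and objects with a wrong bit if there is one. When he does not object, he takes the offer with probability $1/w_n$ and passes otherwise.

We define procedures $\Press_n(X)$, where $X$ is a case of level $n+1$ or a root case. The procedure $\Press_0(X)$ plays $X$ at every stage. If $X$ is a demand, it returns as soon as a reply is accepted.

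For $n\ge1$, $\Press_n(X)$ opens a session of level $n$ with case $X$. Its origin is $t_0-3D_n$, where $t_0$ is the current stage. For each step, Player 1 first {\it pauses}, playing the void case for $P_n$ stages. He picks an $n$-block in the interval of this pause shifted back by $3D_n$. He signs the header on it, forms the demand with the documents already received, and calls $\Press_{n-1}$ on this demand to obtain the cell. The session stops in one of five ways.
\begin{enumerate}
\item[(i)] $X$ is a demand and the reply of Phase 1 is accepted. The procedure returns it.
\item[(ii)] A sworn bit is found to be false. He runs $\Press_{n-1}$ on the accusation until the end of the current $(n+1)$-period.
\item[(iii)] The final cell is obtained. He runs $\Press_{n-1}$ on the verdict until the end of the current $n$-period.
\item[(iv)] No block is available, or the session reaches $D_n^{0.9}$ steps. He plays the void case until the end of the current $n$-period.
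\item[(v)] The current $n$-period ends.
\end{enumerate}
After (ii)--(v), the lower calls are dropped and $\Press_n(X)$ opens a new session. The strategy $\sigma^*$ runs $\Press_N$ on the root case $s=1$ during $(2D_{N+1},D_{N+2}]$, for each $N\in E$ with $N\ge2$. At other stages, and outside $\Omega_0$, it plays the void case.

A session of level $n$ lies within one $n$-period, so its blocks lie in $[o,o+D_n]$. The blocks used at a level are distinct and increasing, and different sessions of a level have different origins. Hence Player 1 never signs conflicting headers, and $\sigma^*$ is discreet.

A case produced by a session of level $n$ opened at $t_0$ is used only during $[t_0,t_0+D_{n+1}]$. Its origin is $t_0-3D_n$. It is submitted at the current date if $n=1$, and otherwise with an origin $3D_{n-1}$ before the current date. So it is admissible. The root case satisfies \eqref{root}. All listed bits that are read have positive dates.

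Fix $N$ and a period of length $D=D_{N+1}$ as in the statement. We discard three sets of stages.

\p (2) {\it Accidents.} An {\it accident} of level $n$ is one of the following: a session of level $n$ stops by (iv); Player 1 accepts an invalid signature of level $n$; or a reply to a demand of level $n$ contains a valid document for a conflicting header.

In a given $n$-period, the probability of an accident of level $n$ is negligible. For the first kind, use Lemma \ref{supply}(a) and \eqref{length}, noting that $w_n^2$ given consecutive offers are all passed with probability at most $e^{-w_n}$. For the other two, use Lemma \ref{sign}.

Discard a stage if, for some $n\le N$, its $(n+1)$-period contains an accident of level $n$. The expected fraction discarded is at most $\sum_nD_{n+1}D_n^{-3}\le\sum_nD_n^{-1}$.

\p (3) {\it Corrupted sessions.} A session is {\it corrupted} if it contains a false sworn bit, or if Player 1 takes an offer for which Player 2 did not input the true shortcut.

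Consider the first false sworn bit of a session of level $n$. The two peek indices involved have affected nothing so far, since the earlier checks on these triples concerned true bits. By Lemma \ref{secrecy}, this bit is found to be false with conditional probability $1/9$. In that event there is no further session of level $n$ in the current $(n+1)$-period. So, in expectation, at most $9$ sessions of level $n$ per $(n+1)$-period contain a false sworn bit.

Next consider an offer with the right level and name and a false input. Names are fresh, so this shortcut has never been checked. Player 1 therefore objects with conditional probability at least $1/9$, and this ends the offers of the session. At most one session of level $n$ per $n$-period reaches Phase 2. So an $n$-period contains at most $9$ such offers in expectation, and each is taken with probability at most $1/w_n$.

Discard a stage if, for some $n\le N$, its $n$-period contains a corrupted session of level $n$. The expected fraction discarded is at most $9\sum_n(D_n/D_{n+1}+1/w_n)$.

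\p (4) {\it Idle stages.} A stage is {\it active} if Player 1 plays a claim, or plays a demand whose reply he then examines and does not accept. Every other stage that is not yet discarded is of one of three kinds. It belongs to a pause, or is one of the last two stages of a call of $\Press_0$ that returns, or is the last stage of a $1$-period. We discard these too.

Let $Q_n$ be the number of pauses of level $n$ in our period, with $Q_{N+1}=0$. At most $Q_{n+1}$ sessions of level $n$ stop by (i), and each has at most $P_n$ steps. Any other session of level $n$ is the last one in its $n$-period, and has at most $D_n^{0.9}$ steps. Hence, along every play,
\[ Q_n\le P_nQ_{n+1}+D\,D_n^{-0.1}. \]
It follows that $P_nQ_n\le D\sum_{r\ge n}P_r^{\,r}D_r^{-0.1}$. The fraction of stages discarded here is therefore at most
\[
\frac1{D_1}+\frac3D\sum_nP_nQ_n\ \le\ \frac1{D_1}+\sum_r3r\,P_r^{\,r}D_r^{-0.1}\ \le\ \frac1{D_1}+\sum_rD_r^{-0.05}.
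\]
The last inequality holds because $r\le70\log_2\lambda_r$, so that $3rP_r^{\,r}=2^{O(\log^2\lambda_r)}$.

The bounds of (2), (3) and (4) do not depend on $N$, and they tend to $0$ as $\lambda_1\to\infty$. We take $\lambda_1$ so large that their sum is at most $1/q$.

\p (5) {\it The remaining stages.} Let $t$ be an active stage that is not discarded. Consider the calls $\Press_0,\dots,\Press_N$ in progress. Let $d$ be the least index such that the case $X$ of $\Press_d$ is not a verdict. Then the current sessions $S_1,\dots,S_d$ of levels $1,\dots,d$ have stopped by (iii). The case $X_t$ is the verdict of $S_1$, the case of $S_1$ is the verdict of $S_2$, and so on, and the case of $S_d$ is $X$. If $d=0$, then $X=X_t$. These sessions are not corrupted, and the documents of their verdicts are valid.

The case $X$ is a demand whose reply was not accepted, an accusation, or the root case. In the first two situations Player 1 wins $X$, since there is no accident. Indeed his own document is exact, those of Player 2 are valid, a signature that fails the check is not exact, and a document for a conflicting header is invalid. In the third situation he wins $X$ unless the reply equals $\hat y_1$.

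We condition on $\mathcal O$, on the record at the end of the horizon, and on the secrets of Player 1 other than his keys. This determines whether $t$ is discarded, as well as $d$ and all the inputs of Player 2. By Lemma \ref{secrecy}, the keys of Player 1 are still uniform.

Remark \ref{walk} applies to each $S_n$. If Player 2 inputs only proper nodes in $S_n$, its last entry shares $\acc$ whenever Player 1 wins its case, and also whenever he has objected, since his objections are founded. So if Player 2 inputs only proper nodes in $S_1,\dots,S_d$, Player 1 wins stage $t$ with probability at least $1-1/(q-1)$.

Otherwise take the least $n$ for which Player 2 inputs an improper node in $S_n$, and the first such node. The current link is then the one contained in the preceding node of Player 1. By \eqref{link}, the state becomes $\acc$ with probability at least $1-4/q$, and it remains so. Player 1 then wins the verdicts of $S_n,S_{n-1},\dots,S_1$ in turn.

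In all situations he wins stage $t$ with conditional probability at least $1-4/q$.

\p (6) {\it Conclusion.} If Player 1 wins stage $t$, then $g_{t+1}=1$, unless Player 2 plays a case $X'_{t+1}\ne X_t$ with its right password. By Lemma \ref{secrecy}, the latter event has probability at most $1/q$. Payoffs are nonnegative under $\sigma^*$. So the expected average of $g_{t+1}$ over the period is at least $1-1/q-4/q-1/q$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

The properties of $(z_t)$ in (a) were established in Section 5. By the observation following Lemma \ref{secrecy}, each of $(k_t)$ and $(l_t)$ is a window on an i.i.d.\ sequence, truncated at the last cut. It is thus a stationary Markov chain that satisfies the Doeblin condition, and it is irreducible and aperiodic on its support.

For (b), put $T_n=D_{n+1}$ and $C=3q$. Let $N\ge2$ and $T\in[CT_N,T_{N+1}]$. The stages played are $W,\dots,W+T-1$.

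Suppose that $N\notin E$. Under $\tau^*$,
\[
g^+_{t+1}\le g_t^-+\mathbf 1_{\{z_{t+1}\text{ is not full}\}}+\mathbf 1_{\{\text{Player 1 wins stage }t\}} .
\]
At most $2D_{N+1}$ of the stages played lie outside $(2D_{N+1},D_{N+2}]$. Together with the first stage, they contribute at most $1/q$ to the average payoff. The complement of $\Omega_0$ contributes at most $1/q$, and so do the states that are not full. With Proposition \ref{upper} we obtain $\gamma_T(\sigma,\tau^*)\le8/q\le\varepsilon$ for every $\sigma$.

Suppose that $N\in E$. The $(N+1)$-periods that lie in $(2D_{N+1},D_{N+2}]$ and end before the last stage cover at least $T-3D_{N+1}\ge(1-1/q)T$ stages. Payoffs are nonnegative under $\sigma^*$, so Proposition \ref{lower} gives
\[ \gamma_T(\sigma^*,\tau)\ge(1-1/q)^2(1-6/q)\ge1-8/q\ge1-\varepsilon \]
for every $\tau$. \hfill$\Box$

\end{document}
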